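# On the Complexity of Certified Unlearning with a Stored Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much second-order information is needed to remove data from a linear model with a quasi-self-concordant loss and a uniformly convex regularizer of degree $p$. The method of Doikov and Koloskova evaluates about $\kappa$ Hessians on the retained data, where $\kappa$ is governed by the prediction error on the removed data. We consider methods that keep the Hessian of the trained model and afterwards evaluate only function values and gradients. Up to logarithms, we determine their deterministic complexity: reducing the distance to the retrained model from $R$ to $\varepsilon$ takes $\min\{\kappa^2,\ \kappa^{2/3}(R/\varepsilon)^{(p-2)/3}\}$ gradients. The lower bound holds for deleting a single point from logistic or exponential regression. For strongly convex regularizers the complexity is $\kappa^{2/3}$, and exact Hessians at every iterate cannot improve it. For $p>2$ it grows to $\kappa^2$, while a doubly logarithmic number of new Hessians restores $\kappa^{2/3}$. With no Hessian at all, the complexity is at least linear in the dimension.

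## 1. Introduction

### 1.1 Certified Unlearning and Second-Order Information

Suppose that a model $x_F^\star$ has been trained by regularized empirical risk minimization, and that some of its training points must be removed. Let $x_f^\star$ be the model obtained by retraining on the rest. Following Doikov & Koloskova (2026), we ask for a random output $y$ with two properties. Let $y^\star$ be the output of the same procedure when it starts from $x_f^\star$ with nothing to remove. The first property is *$(q,\delta)$-unlearning*: for all measurable $Y$,

$$
\mathbb P(y\in Y)\le e^q\,\mathbb P(y^\star\in Y)+\delta,\qquad \mathbb P(y^\star\in Y)\le e^q\,\mathbb P(y\in Y)+\delta. \tag{1}
$$

The second property is *accuracy*:

$$
\mathbb E\|y-x_f^\star\|\le\epsilon. \tag{2}
$$

The classical approach takes one Newton step and uses noise to mask the remaining error (Guo et al., 2020; Sekhari et al., 2021). Its Hessian can be stored at training time, but it is accurate only when the two models are close.

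Doikov & Koloskova (2026) removed this restriction for linear models with quasi-self-concordant losses (Bach, 2010). Their Newton method takes $O(\kappa)$ steps plus a logarithmic term, with $\kappa$ defined in (5). Acceleration reduces this to $\tilde O(\kappa^{2/3})$ steps (Carmon et al., 2020; Doikov, 2025). All of these methods keep evaluating new Hessians. On $n$ points in dimension $d$, each Hessian costs $O(nd^2)$ operations, while a gradient costs $O(nd)$.

We ask whether the new Hessians are necessary. The curvature can change by a factor exponential in $\kappa$ between the two models, so the stored Hessian may be a very poor preconditioner. Moreover, for general functions with Lipschitz Hessian, reusing Hessians (Doikov et al., 2023) provably costs a polynomial factor in the number of iterations (Zhang et al., 2026).

### 1.2 Contributions

For linear models, the answer depends on the regularizer. The table gives the number of oracle calls needed for high accuracy.

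| Hessians available | $p=2$ | $p>2$ |
|---|---|---|
| none | $\Omega(d)$ | $\Omega(d)$ |
| the stored one | $\tilde\Theta(\kappa^{2/3})$ | $\tilde\Theta(\kappa^{2})$ |
| doubly logarithmically many | $\tilde\Theta(\kappa^{2/3})$ | $\tilde\Theta(\kappa^{2/3})$ |
| one at every call | $\tilde\Theta(\kappa^{2/3})$ | $\tilde\Theta(\kappa^{2/3})$ |

- We prove a *lower bound for methods with a stored Hessian*, for every $p$ and every accuracy below a constant fraction of $R$ (Theorem 3.1). The same family of datasets gives the other lower bounds in the table. The exponent $2/3$ was known to be optimal for ball optimization oracles (Carmon et al., 2020) and for matrix games (Kornowski & Shamir, 2025). Our instances are single deletions from logistic or exponential regression, with exact derivatives.

- We develop a *matching quasi-Newton method* (Theorem 4.3). For $p=2$, it attains the best known second-order rate with one Hessian in place of $\tilde O(\kappa^{2/3})$. For $p>2$, a few new Hessians suffice (Theorem 4.4). Both methods give certified unlearning (Corollary 4.5).

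The closest algorithmic work is that of Karmarkar, O'Carroll & Sidford (2025; 2026) on matrix games. We borrow two of their ideas: correcting a matrix model only when a step exposes its error, and stabilizing the iterates with several proximal centers. Their methods multiply by the data matrix and its transpose, and keep a dual weight for each row, with total weight one. Our method sees only the objective and its gradient. The total curvature is unrestricted, and only its change is controlled.

### 1.3 Notation

For $P\succ0$, let $\|h\|_P=\langle Ph,h\rangle^{1/2}$. For the retained points $a_1,\dots,a_n$, which span $\mathbb R^d$, we set

$$
B=\sum_{i=1}^n a_ia_i^\top,\qquad \|x\|=\|x\|_B,\qquad \|g\|_*=\|g\|_{B^{-1}}.
$$

We write $X\simeq_C Y$ if $Y/C\preceq X\preceq CY$. The Bregman divergence of $f$ is $D_f(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. The *2-variation* $V$ of a finite real sequence $(t_k)$ is the maximum of $(\sum_j (t_{k_{j+1}}-t_{k_j})^2)^{1/2}$ over its subsequences. It is a seminorm.

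## 2. Optimization Problem

We use the setting of Doikov & Koloskova (2026). The loss $\ell$ is convex and *quasi-self-concordant*: $|\ell'''|\le M\ell''$. The logistic loss $\ln(1+e^t)$ and the exponential loss $e^t$ have $M=1$.

Let $f(x)=\frac1n\sum_i\ell(\langle a_i,x\rangle)$. Let $u$ be the average loss on the removed points, and let $\gamma$ be their fraction of the dataset. The full loss is $F=(1-\gamma)f+\gamma u$. The regularizer $\psi$ is closed and convex, may include constraints, and is *uniformly convex* of degree $p\ge2$:

$$
\langle\psi'(x)-\psi'(x'),x-x'\rangle\ge\mu\|x-x'\|^p
$$

for all subgradients. The trained model $x_0:=x_F^\star$ minimizes $F+\psi$. The target $x^\star:=x_f^\star$ minimizes $f_\psi=f+\psi$, with value $f_\psi^\star$. Integration gives

$$
f_\psi(x)-f_\psi^\star\ge\tfrac\mu p\|x-x^\star\|^p. \tag{3}
$$

With $\psi'(x_0)=-\nabla F(x_0)$, the *prediction error* is $\pi=\|\nabla u(x_0)+\psi'(x_0)\|_*$, and

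$$
g_0:=\gamma(\nabla f(x_0)-\nabla u(x_0))\in\partial f_\psi(x_0),\qquad \|g_0\|_*=\tfrac{\gamma}{1-\gamma}\pi. \tag{4}
$$

We say that the problem has *radius* $R$, and define $\kappa$, by

$$
\boxed{\ \Big[\frac{\gamma\pi}{(1-\gamma)\mu}\Big]^{\frac1{p-1}}\le R,\qquad \kappa:=MR.\ } \tag{5}
$$

Then $\|x_0-x^\star\|\le R$ and $f_\psi(x_0)-f_\psi^\star\le\Delta:=\mu R^p$.

Write $\nabla^2f(x)=\sum_i r_i(x)^2a_ia_i^\top$, where $r_i(x)=(\ell''(\langle a_i,x\rangle)/n)^{1/2}$.

**Lemma 2.1.** *For all $x,x'$,*

$$
\nabla^2f(x')\preceq e^{M\|x-x'\|}\nabla^2f(x),\qquad \|r(x)-r(x')\|_2^2\le M^2D_f(x,x'). \tag{6}
$$

The first bound is standard. The second one uses the linear structure. Since $D_f(x,x^\star)\le f_\psi(x)-f_\psi^\star$, it shows that a small prediction error limits the total change of curvature over all data points.

### 2.1 Oracles and Assumptions

Every method knows $\ell,\psi,n,\gamma,R,B,x_0$ and the removed points. It accesses the retained data through $K$ oracle calls.

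- A *first-order method* receives $f(x)$ and $\nabla f(x)$ at each query $x\in\mathbb R^d$.
- A *stored-Hessian method* is a first-order method that also knows $\nabla^2f(x_0)$.
- A *second-order method* receives $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ at each query.

The matrices $B$ and $\nabla^2f(x_0)$ are obtained from their training-time versions by subtracting the removed points, so they require no access to the retained data.

Queries are chosen deterministically, as in Doikov & Koloskova (2026). The output may be any random function of what the method has seen. Our lower bounds do not cover randomized queries or other stored statistics.

Enlarging $M$ if necessary, we assume $\kappa\ge1$. Constants may depend on $p$. For a target distance $\varepsilon\le R$, the notation $\tilde O$ hides powers of $\ln(2\kappa\chi R/\varepsilon)$, where $\chi\ge1$ satisfies $\nabla^2f(x_0)\preceq\chi\mu R^{p-2}B$.

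## 3. Lower Bounds

**Theorem 3.1.** *Let $\ell$ be the logistic or the exponential loss, and let $p\ge2$. There are $c,C>0$, depending only on $p$, such that in each of the following cases the method violates (2) on some problem of radius $R=\kappa$ with one removed point.*

*(a) It is a stored-Hessian method, $\kappa\ge C$, $0<\epsilon\le cR$, and*

$$
K\le \frac{c}{\ln^2\kappa}\min\Big\{\kappa^2,\ \kappa^{2/3}\Big(\frac R\epsilon\Big)^{\frac{p-2}3}\Big\}.
$$

*(b) It is a second-order method, $\kappa\ge C$, $\epsilon\le cR/\ln\kappa$, and $K\le c\,\kappa^{2/3}/\ln^{4/3}\kappa$.*

*(c) It is a first-order method, $\kappa=1$, the dimension is any $d\ge C$, $\epsilon\le c/\ln d$, and $K\le d/5$.*

*In (a) and (b), the numbers $n,d,\chi$ are polynomial in $\kappa$. For $p=2$, cases (b) and (c) use $\psi(x)=\frac\mu2\|x\|^2$.*

The theorem does not use (1), so it applies to every $(q,\delta)$. In each instance, the deletion releases a force that drags a chain of hidden coordinates. In case (a), it also increases the curvature of every link of the chain, which the stored Hessian cannot anticipate.

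We remark that Theorem 3.2 of Doikov & Koloskova (2026) is printed with the leading term $M[\gamma\pi/\mu]^{1/p}$. Its proof gives the exponent $1/(p-1)$, that is, $O(\kappa)$. Case (b) shows that for $p=2$ no second-order method in the sense of Section 2.1 attains the printed exponent.

## 4. Algorithm

In this section and its proofs, we change variables and rescale the argument of $\ell$ so that $B=I$, $M=1$ and $R=\kappa$. We fix $\lambda,\eta>0$ and write $H(x)=\nabla^2f(x)+\lambda I$. We do not optimize constants.

### 4.1 Local Steps with Rank-One Corrections

We maintain a matrix $P\succ0$, initialized to $H(x_0)$. To *probe* a direction $h$ at a point $\bar x$, we scale it to $\|h\|=1$ and compute

$$
v=\nabla f(\bar x+h)-\nabla f(\bar x)+\lambda h.
$$

We then make a *correction* in two cases:

$$
\boxed{\begin{aligned}
P&\leftarrow P+vv^\top/\langle v,h\rangle &&\text{if }\langle v,h\rangle>10^{4}\|h\|_P^2,\\
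P^{-1}&\leftarrow P^{-1}+hh^\top/\langle v,h\rangle &&\text{if }\langle v,h\rangle<10^{-4}\|h\|_P^2.
\end{aligned}} \tag{7}
$$

Algorithm 1 tries to minimize $\phi+\psi$ over the unit ball around $c$, where $\phi(x)=f(x)+\frac\lambda2\|x-y\|^2$. Its subproblems do not involve the data. It probes only at the previously accepted point $\bar x$, so a bad trial center $c$ cannot damage $P$.

> **Algorithm 1:** $\mathrm{Solve}(\bar x,c,y)$
>
> **Init:** $w_0=c$, $\Lambda=10^6$. Fail if the ball does not meet $\operatorname{dom}\psi$.
>
> **For** $k=0,\dots,\lceil2\Lambda^2\ln(2+\Lambda\|P\|/(\lambda\eta))\rceil$:
> 1. Set $w_{k+1}=\arg\min_{\|x-c\|\le1}\big[\langle\nabla\phi(w_k),x\rangle+\frac\Lambda2\|x-w_k\|_P^2+\psi(x)\big]$.
> 2. Set $h_k=w_{k+1}-w_k$, $v_k=\nabla\phi(w_{k+1})-\nabla\phi(w_k)$ and $\zeta_k=v_k-\Lambda Ph_k$.
> 3. If $\|\zeta_k\|\le\lambda\eta$, **return** $w_{k+1}$.
> 4. Probe $h_k$ and $P^{-1}v_k$ at $\bar x$. After any correction, start again from Init.
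>
> **Fail** if the loop ends.

**Lemma 4.1.** *A point returned by Algorithm 1 is within $\eta$ of the minimizer over the ball, and its value is within $\lambda\eta^2/2$ of the minimum. The algorithm does not fail if the ball meets $\operatorname{dom}\psi$ and $H(x)\simeq_{15}H(\bar x)$ on the ball.*

**Lemma 4.2.** *Let $x_0,x_1,\dots,x_k$ be any points, called anchors. Suppose that $P$ starts at $H(x_0)$ and that probes are made within distance $1$ of the anchors, in order. Let*

$$
W=\sum_{i=1}^n V\big(r_i(x_0),\dots,r_i(x_k)\big)^2.
$$

*Then there are at most $2W/\lambda$ corrections. If consecutive anchors are within distance $1$ of each other, there are also at most $2k^2$ corrections.*

### 4.2 Accelerated Method with the Stored Hessian

We now need an accelerated trajectory along which $W$ is small. We work with the Moreau envelope

$$
\Phi(y)=\min_x\Big[f_\psi(x)+\tfrac\lambda2\|x-y\|^2\Big],
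$$

and denote the minimizer in this definition by $x(y)$. The *state* of the method is a pair $(y,\bar x)$ with $\|\bar x-x(y)\|\le\eta$.

The procedure $\mathrm{Move}(y')$ calls $\mathrm{Solve}(\bar x,c,y')$ with $c=\bar x+y'-y$. If this returns a point $w$ with $\|w-c\|<1$, the trial is *accepted* and the state becomes $(y',w)$. Otherwise, the procedure calls $\mathrm{Move}((y+y')/2)$ and then $\mathrm{Move}(y')$.

An epoch has $T=2^J$ steps. For $0\le j\le J$, split $\{1,\dots,T\}$ into consecutive blocks of length $2^j$. Let $c_j(t)$ be the mean of the iterates over the block preceding the one that contains $t$, with $c_j(t)=y_0$ in the first block. Thus $c_0(t)=y_{t-1}$ and $c_J(t)=y_0$.

> **Algorithm 2:** Unlearning with a stored Hessian
>
> **Init:** the state is $(x_0+g_0/\lambda,\ x_0)$. Fix $\alpha\in(0,1]$. Let $\Pi$ be the projection onto the ball of radius $R$ around $x_0$.
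>
> **Repeat** for $N_e$ epochs:
> 1. Call the state $(y_0,\bar x_0)$. Set $P=H(x_0)$, $z_0=\Pi(y_0)$ and $\tilde e_0=y_0-\bar x_0$.
> 2. For $t=1,\dots,T$:
>    - Define $y_t$ by $\sum_{j=0}^J2^{-j}(c_j(t)-y_t)=\alpha(y_t-z_{t-1})+\frac12\tilde e_{t-1}$.
>    - Call $\mathrm{Move}(y_t)$ to reach a state $(y_t,\bar x_t)$.
>    - Set $\tilde e_t=y_t-\bar x_t$ and $z_t=\Pi(z_{t-1}-\tilde e_t/(2\alpha))$.
> 3. Go back to the state $(y_t,\bar x_t)$, $t\ge1$, with the least $f_\psi(\bar x_t)+\frac\lambda2\|\tilde e_t\|^2$.
>
> **Return** $\bar x$.

Using all time scales in the momentum ensures that $W=\tilde O(\Delta)$. For $p=2$, an epoch therefore has about $\sqrt{\lambda/\mu}$ steps and $\Delta/\lambda$ corrections. Both numbers equal $\kappa^{2/3}$ when $\lambda=\mu\kappa^{4/3}$. For $p>2$ and very small $\varepsilon$, it is better simply to iterate Algorithm 1.

**Theorem 4.3.** *For every $0<\varepsilon\le R$, a deterministic stored-Hessian method finds $\bar x$ with $\|\bar x-x^\star\|\le\varepsilon$ after*

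$$
K=\tilde O\Big(\min\Big\{\kappa^2,\ \kappa^{2/3}\Big(\frac R\varepsilon\Big)^{\frac{p-2}3}\Big\}\Big)
$$

*evaluations of $f$ and $\nabla f$.*

This matches Theorem 3.1(a). For $p=2$ it also matches Theorem 3.1(b), so new Hessians can save only logarithmic factors in the worst case. For $p>2$ they save a polynomial factor, and very few are needed.

**Theorem 4.4.** *For every $p\ge2$, the same accuracy is reached deterministically with $\tilde O(\kappa^{2/3})$ values and gradients and $O(\ln\ln(4R/\varepsilon))$ Hessians.*

### 4.3 Certified Unlearning Guarantee

Let $q,\delta\in(0,1)$ and $\|\bar x-x^\star\|\le\varepsilon$. Let $\xi\sim\mathcal N(0,\sigma^2B^{-1})$ with $\sigma=\frac\varepsilon q\sqrt{8\ln(2/\delta)}$. Doikov & Koloskova (2026, Theorem 3.3 and its proof) show that $y=\bar x+\xi$ and $y^\star=x^\star+\xi$ satisfy (1), and that $\mathbb E\|y-x^\star\|\le\sqrt{\varepsilon^2+\sigma^2d}$.

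We apply this mechanism with $\varepsilon=\epsilon\,(1+8d\ln(2/\delta)/q^2)^{-1/2}$. When nothing is removed, we add the noise directly to the input model.

**Corollary 4.5.** *For $p=2$, guarantees (1) and (2) are achieved with $\tilde O(\kappa^{2/3})$ gradients and no new Hessian. For $p>2$, they are achieved with $\tilde O(\kappa^2)$ gradients and no new Hessian, or with $\tilde O(\kappa^{2/3})$ gradients and doubly logarithmically many Hessians. The parameters $q,\delta,\epsilon,d$ enter only through logarithms.*

By Theorem 3.1, the exponent $2/3$ is optimal for $\epsilon\le cR/\ln\kappa$. The exponent $2$ is optimal for stored-Hessian methods once $\epsilon\le cR\kappa^{-4/(p-2)}$. For $p>2$ and larger $\epsilon$, our stored-Hessian bounds match for optimization, but after adding noise they may differ by a power of $\epsilon/\varepsilon$.

## References

- Arjevani, Y., Shamir, O., Shiff, R. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*, 2019.
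- Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- Byrd, R., Nocedal, J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
- Doikov, N. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. *Math. Program.*, 2025.
- Doikov, N., Chayti, E. M., Jaggi, M. Second-order optimization with lazy Hessians. *ICML*, 2023.
- Doikov, N., Koloskova, A. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.
- Guo, C., Goldstein, T., Hannun, A., van der Maaten, L. Certified data removal from machine learning models. *ICML*, 2020.
- Jiang, R., Mokhtari, A. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. *NeurIPS*, 2023.
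- Karmarkar, I., O'Carroll, L., Sidford, A. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
- Karmarkar, I., O'Carroll, L., Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- Karmarkar, N. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
- Kornowski, G., Shamir, O. The oracle complexity of simplex-based matrix games. *COLT*, 2025.
- Nemirovsky, A. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Nesterov, Y. *Lectures on Convex Optimization*. Springer, 2018.
- Sekhari, A., Acharya, J., Kamath, G., Suresh, A. T. Remember what you want to forget: algorithms for machine unlearning. *NeurIPS*, 2021.
- Sra, S. Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.*, 2016.
- Zhang, X., Chen, L., Liu, C., Zhang, J. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

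## A. Proofs

### A.1 Proof of Lemma 2.1

By rescaling, let $M=1$. Then $\ell''(t')\ge e^{-|t-t'|}\ell''(t)$. This gives the first claim, since $|\langle a_i,x-x'\rangle|\le\|x-x'\|$.

Let $h=|t-t'|$ and $m=\max\{\ell''(t),\ell''(t')\}$. We have $D_\ell(t,t')=\int_0^h\tau\,\ell''(t_\tau)\,d\tau$, where $t_\tau$ lies at distance $\tau$ from $t$ towards $t'$. Either $\ell''(t_\tau)\ge me^{-\tau}$ for all $\tau$, or $\ell''(t_\tau)\ge me^{-(h-\tau)}$ for all $\tau$. The first bound gives the smaller integral. Hence

$$
D_\ell(t,t')\ge m\big(1-(1+h)e^{-h}\big)\ge m(1-e^{-h/2})^2\ge\big(\sqrt{\ell''(t)}-\sqrt{\ell''(t')}\big)^2,
$$

where the middle inequality is equivalent to $1+h/2\le e^{h/2}$. Averaging over the data completes the proof. ∎

### A.2 Proof of Theorem 3.1

We use a chain function and an adversarial rotation, as in Nemirovsky (1992), Nesterov (2018) and Arjevani et al. (2019). Since $\ell''$ never vanishes, we add padding points that hide the chain from $B$ and from the Hessian.

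Both losses satisfy $e^t/16\le\ell''(t)\le\ell'(t)\le e^t$ for $t\le1$. They also satisfy $\ell'(t)\ge e^t/2$ for $t\le0$, and $\ell'(-1)\ge1/4$. Throughout, $\kappa$ is sufficiently large, or $d$ in case (c).

**The data.** Let $x=(b,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^T$. We identify a data point $a$ with the linear form $\langle a,x\rangle$, whose value we call the *margin*. The parameters $T,Z,\nu,\omega>0$ and $\beta\ge0$ are chosen below. Put

$$
\rho=\nu Z\sqrt T,\qquad Q=\lceil R^2+T/\rho^2\rceil.
$$

Let $\theta=b+s$ in case (a), $\theta=b$ in case (b), and $\theta=0$ in case (c). The retained points are:

- *links:* $\theta\pm(z_t-z_{t+1})$ for $1\le t<T$;
- *padding:* $Q$ copies of each of $b\pm\phi/\sqrt Q$, where $\phi$ runs over the forms $z_t+z_{t+1}$ for $1\le t<T$, $\sqrt Tz_1$, $\sqrt2z_T$ and $\omega s$;
- *the pull:* $-(\beta s+\rho z_1)$.

The removed point is $\beta s+\rho z_1$. Define a Euclidean norm on $\mathbb R^T$ by

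$$
|z|^2=\sum_{t<T}\big[(z_t-z_{t+1})^2+(z_t+z_{t+1})^2\big]+Tz_1^2+2z_T^2=4\|z\|_2^2+(T-2)z_1^2.
$$

Then $\sqrt T|z_1|\le|z|\le\sqrt{5T}\|z\|_\infty$, and

$$
\|x\|^2=2Q(T+2)b^2+2(T-1)\theta^2+2\omega^2s^2+2|z|^2+(\beta s+\rho z_1)^2. \tag{8}
$$

In every case, $\psi$ will depend on $z$ only through $z_1$ and $|z|$. The trained model $x_0$ will have $b<0$, $s=0$ and $z=0$. All margins at $x_0$ are then nonpositive, so $\|\nabla f(x_0)\|_*\le n^{-1/2}\le\rho/\sqrt T$. By (8), the removed point has dual norm at most $\beta/\omega+\rho/\sqrt T$. With $\gamma=1/(n+1)$, formula (4) gives

$$
n\|g_0\|_*\le\beta/\omega+2\nu Z. \tag{9}
$$

**Hiding the chain.** For an orthonormal basis $v_1=e_1,v_2,\dots,v_T$, replace $z_t$ by $\langle v_t,z\rangle$ in all data points. This does not change $B$, $\psi$, $x_0$ or the removed point. In cases (a) and (b), it does not change $\nabla^2f(x_0)$ either. Indeed, $\theta=b$ at $x_0$, so links and padding contribute $2\ell''(b)|h|^2/n$ in a direction $h$ of the $z$-space, with no mixed terms.

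Consider a point with $z_t=0$ for all $t>k$, where $1\le k<T$. The link and padding pairs that involve only $z_{k+1},\dots,z_T$ are even in $z$. They contribute nothing to the gradient in $z$, or to mixed second derivatives in $z$ and $(b,s)$. All other points involve only $b,s,z_1,\dots,z_{k+1}$. So the gradient vanishes beyond coordinate $k+1$.

In case (b), these pairs contribute the following to the Hessian of $nf$ in $z$:

$$
2\ell''(b)\Big[2h_{k+1}^2+4\sum_{t>k+1}h_t^2\Big].
$$

Thus the Hessian is block diagonal, and it is a multiple of the identity beyond coordinate $k+1$. In every case, the oracle's answer is therefore determined by $v_1,\dots,v_{k+1}$.

At the $j$-th query, we choose $v_{2j}$ so that the $z$-part of the query lies in the span of $v_1,\dots,v_{2j}$. We then choose $v_{2j+1}$ arbitrarily. If $K\le T/4-1$, at least $T/2$ basis vectors remain free at the end. Complete the basis in two ways that differ by the signs of all free vectors. The output has the same distribution on both problems.

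We will show that the minimizer satisfies

$$
|z_t|\ge Z/(400\sqrt T)\quad\text{for all }t. \tag{10}
$$

By (8), the two minimizers are then at distance at least $Z/100$. Hence

$$
K\le T/4-1\quad\Longrightarrow\quad\mathbb E\|y-x^\star\|\ge Z/200\ \text{ on one of the two problems.} \tag{11}
$$

**Balance of forces.** Let $\varphi(\tau)=\ell'(\theta+\tau)-\ell'(\theta-\tau)$, an odd increasing function. Stationarity of $nf_\psi$ in $z$ reads

$$
\sum_{t<T}\varphi(z_t-z_{t+1})(h_t-h_{t+1})+\Sigma(h)=\rho\,\ell'(-\beta s-\rho z_1)\,h_1\qquad\text{for all }h. \tag{12}
$$

Here $\Sigma$ is the derivative of the padding losses and of $n\psi$. By the mean value theorem, a padding form $\phi$ contributes $2\ell''(t_\phi)\phi(z)\phi(h)$, where $t_\phi$ lies between its two margins. In each case we will check that

$$
|\beta s+\rho z_1|\le1,\qquad|\Sigma(h)|\le10\nu|z||h|. \tag{13}
$$

Taking $h=(1,\dots,1)$ in (12) then gives $\rho/4\le50\nu T\|z\|_\infty$, that is, $\|z\|_\infty\ge Z/(200\sqrt T)$. Taking for $h$ the indicator of $\{t+1,\dots,T\}$ gives

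$$
|\varphi(z_t-z_{t+1})|\le23\rho\,|z|/Z. \tag{14}
$$

To obtain (10), it thus suffices to verify (13) and

$$
|z_t-z_{t+1}|\le Z/(400\,T^{3/2})\quad\text{for all }t<T. \tag{15}
$$

**Cases (b) and (c).** First let $p=2$. Set

$$
L=5\ln T,\quad\nu=e^{-L},\quad\beta=0,\quad\omega=1,\quad\psi(x)=\tfrac\mu2\|x\|^2,\quad\mu=\frac{\ell'(-L)}{(n+1)L}.
$$

In (b), take $Z=800\,T^{3/2}L$, with $T$ the largest integer such that $16ZL\le R$. Then $T=\Theta(\kappa^{2/3}/\ln^{4/3}\kappa)$ and $Z=\Theta(R/\ln\kappa)$. In (c), take $T=d-2$ and $Z=1/(16L)$.

The full objective is even in $(s,z)$. At $s=0$, $z=0$, its derivative in $b$ is proportional to $\ell'(b)+(n+1)\mu b$. Hence $x_0=(-L,0,0)$. Since $\nu/(4L)\le n\mu\le\nu$, bound (9) gives

$$
\|x^\star-x_0\|\le\|g_0\|_*/\mu\le8ZL\le R/2.
$$

At $x^\star$ we therefore have $|z|\le8ZL$ and $\rho|z_1|\le8\nu Z^2L\le1$. Each padding point has $Q\ge R^2$ copies, so its margin is within $1$ of $-L$. Consequently, so is $b$. The padding contributes at most $2e\nu|z||h|$ to $|\Sigma(h)|$, and the regularizer at most $3\nu|z||h|$. This proves (13).

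In (b), the right side of (14) is $O(T^{-3}L^2)$, while $\varphi(|b|)=\ell'(0)-\ell'(2b)\ge1/4$. Hence $|z_t-z_{t+1}|\le|b|\le2L$, which is (15).

In (c), the right side of (14) is $O(T^{-9/2})$, while $\varphi(\tau)=\Omega(\min\{\tau,1\})$ for $\tau\ge0$. Again (15) follows. So (11) proves both cases.

For $p>2$, add to $\psi$ the indicator of the ball of radius $R/2$ around $x_0$. Neither minimizer changes. The new regularizer is uniformly convex of degree $p$ with constant $\mu/R^{p-2}$, and the problem has radius $R$.

**Case (a).** Let $\bar R=R/C_2$, where $C_2\ge1$ is fixed below. Put $Z=\bar R$ if $p=2$, and $Z=\max\{400\epsilon,\ \bar R^{1-4/(p-2)}\}$ otherwise. For small $c$, we have $400\epsilon\le Z\le\bar R$. Then $X:=\bar R^p/Z^{p-2}$ lies in $[\bar R^2,\bar R^6]$. Set

$$
L=6\ln\bar R,\qquad w=e^{-L},\qquad T=\lfloor X^{1/3}/L^2\rfloor,\qquad\omega=\bar R/L,
$$

$$
\Gamma=wTL,\qquad\nu=\Gamma/X,\qquad\beta=C_1wT,
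$$

where $C_1$ is an absolute constant. Note that $T\le\omega^2$, $\Gamma\le\bar R^{-4}$ and $\nu\ge w^2$. The regularizer is given by

$$
n\psi(x)=\frac\Gamma p\Big[\Big(\frac sL\Big)^p+\Big(\frac{|z|}{\bar R}\Big)^p\Big]\quad\text{on the domain }\ b=-2L,\ \ 0\le s\le L.
$$

On this domain, (8) gives $\|x-x'\|^2\le4(\omega^2(s-s')^2+|z-z'|^2)$. For a Euclidean norm, $\frac1p|\cdot|^p$ is uniformly convex with constant $2^{2-p}$ (Nesterov, 2018, Section 4.2.2). So $\psi$ is uniformly convex with $n\mu=8^{-p}\Gamma/\bar R^p$.

At $(-2L,0,0)$, the full objective has zero derivative in $z$ and positive derivative in $s$. This point is therefore $x_0$. By (9), $n\|g_0\|_*\le(C_1+2)\Gamma/\bar R$. Hence the problem has radius $R$ for a suitable $C_2=C_2(p)$.

Fix $s=L$, so that $\theta=-L$, and let $z$ minimize $f_\psi$. Take $h=z$ in (12). Links and padding contribute nonnegative terms. It follows that $z_1\ge0$ and

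$$
\Gamma(|z|/\bar R)^p\le\rho z_1\le\nu Z|z|.
$$

Thus $|z|\le Z$ and $0\le\beta L+\rho z_1\le(C_1+1)\Gamma\le1$. All padding margins are within $1$ of $-2L$, so $|\Sigma(h)|\le(2ew^2+\nu)|z||h|$. This proves (13).

Since $T^3\le X/L^6$ and $X\ge Z^2$, we have

$$
\frac\rho w=\frac{T^{3/2}LZ}X\le\min\Big\{\frac1{L^2},\ \frac Z{L^5T^{3/2}}\Big\}.
$$

Also $\varphi(\tau)=\Omega(w\min\{\tau,1\})$ for $\tau\ge0$. So (14) gives $|z_t-z_{t+1}|=O(\rho/w)\le1$, and (15) follows.

It remains to check that $s=L$ is optimal. In the derivative of $nf_\psi$ in $s$, the links contribute at most $2ewT$, the padding at most $2ew^2\omega^2L\le w$, and the regularizer $wT$. The pull contributes at most $-\beta/4$. The sum is negative for $C_1=32$, so $(-2L,L,z)=x^\star$.

Finally, $X^{1/3}=\Theta(\min\{\kappa^2,\kappa^{2/3}(R/\epsilon)^{(p-2)/3}\})$, and (11) proves case (a). The claims about $n,d,\chi$ follow from the choice of parameters and from $\nabla^2f(x_0)\preceq B/n$. ∎

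### A.3 Proof of Lemma 4.1

Let $\Psi$ be the sum of $\psi$ and the indicator of the ball. Optimality in step 1 gives $\zeta_k\in\partial(\phi+\Psi)(w_{k+1})$. The first claim follows because $\phi+\Psi$ is $\lambda$-strongly convex.

For the second claim, consider an iteration without corrections, and drop the index $k$. We have $v=\tilde Hh$, where $\tilde H$ is an average of $H$ over a segment in the ball. A probe measures an average $\bar H\simeq_eH(\bar x)$, so $\tilde H\simeq_{41}\bar H$. Since neither probe caused a correction,

$$
\langle v,h\rangle\ge\|h\|_P^2/\Lambda,\qquad\|P^{-1}v\|_{\tilde H}^2\le\Lambda\|v\|_{P^{-1}}^2.
$$

By the Cauchy–Schwarz inequality,

$$
\|v\|_{P^{-1}}^4=\langle\tilde Hh,P^{-1}v\rangle^2\le\Lambda\langle v,h\rangle\|v\|_{P^{-1}}^2.
$$

Therefore

$$
\Lambda^{-2}\|\zeta\|_{P^{-1}}^2=\|h\|_P^2-\tfrac2\Lambda\langle v,h\rangle+\Lambda^{-2}\|v\|_{P^{-1}}^2\le(1-\Lambda^{-2})\|h\|_P^2.
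$$

The proximal map of $\Psi$ in the norm $\|\cdot\|_P$ is nonexpansive, so $\|h_{k+1}\|_P\le\|\zeta_k\|_{P^{-1}}/\Lambda$. Since $\|h_0\|\le1$, we obtain $\|\zeta_k\|\le\Lambda\|P\|(1-\Lambda^{-2})^{(k+1)/2}$. At the last iteration this is at most $\lambda\eta$, so the loop cannot end in failure. ∎

### A.4 Proof of Lemma 4.2

Log-determinant potentials for quasi-Newton updates go back to Byrd & Nocedal (1989). Jiang & Mokhtari (2023) charge failed steps to the learning of a Hessian model. We use the S-divergence (Sra, 2016):

$$
S(P,\hat H)=\ln\det\tfrac{P+\hat H}2-\tfrac12\ln\det P-\tfrac12\ln\det\hat H.
$$

It is nonnegative by concavity of $\ln\det$, and $S(P^{-1},\hat H^{-1})=S(P,\hat H)$.

For the analysis only, we keep lazy weights, as in interior-point methods (Karmarkar, 1984). Start with $\hat r_i=r_i(x_0)$. At each anchor, *reset* $\hat r_i$ to the current $r_i$ if the two differ by a factor greater than $2$. Let $\hat H=\sum_i\hat r_i^2a_ia_i^\top+\lambda I$. Initially $S(P,\hat H)=0$.

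**A correction decreases $S$ by at least one.** In a probe, $v=\bar Hh$, where $\bar H$ averages $H$ within distance $2$ of the anchor. Since $4e^2<30$, we have $\bar H\simeq_{30}\hat H$. The first rule in (7) changes $S$ by

$$
\ln\Big(1+\frac{\langle(P+\hat H)^{-1}v,v\rangle}{\langle v,h\rangle}\Big)-\frac12\ln\Big(1+\frac{\langle P^{-1}v,v\rangle}{\langle v,h\rangle}\Big)\le\ln31-\frac12\ln10^4<-1.
$$

Here we used $\langle\hat H^{-1}v,v\rangle\le30\langle v,h\rangle$ and $\langle P^{-1}v,v\rangle\ge\langle v,h\rangle^2/\|h\|_P^2$. For the second rule, apply the same formula to the inverse matrices, and use $\langle\hat Hh,h\rangle\le30\langle v,h\rangle$ and $\|h\|_P^2>10^4\langle v,h\rangle$.

**Resets increase $S$ by a bounded amount.** The derivative of $S$ with respect to the weight $\hat r_i^2$ is

$$
\langle(P+\hat H)^{-1}a_i,a_i\rangle-\tfrac12\langle\hat H^{-1}a_i,a_i\rangle.
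$$

Its absolute value is at most $\frac12\langle\hat H^{-1}a_i,a_i\rangle\le\frac12\min\{1/\lambda,\ 1/\hat r_i^2\}$. A reset from $\hat r$ to $\hat r'$ satisfies $|\hat r'^2-\hat r^2|\le3(\hat r'-\hat r)^2$. The total increase of $S$ is thus at most $3W/(2\lambda)$, which proves the first bound.

Now suppose that consecutive anchors are within distance $1$. A reset changes the weight by a factor of at most $4e$, so it increases $S$ by at most $\frac12\ln(4e)<2$. Let $\tau_i=\sum_j|\langle a_i,x_{j+1}-x_j\rangle|$. Each reset of $\hat r_i$ requires the margin to move by at least $\ln4>1$. Hence there are at most $\lfloor\tau_i\rfloor\le\tau_i^2$ such resets. Since $\sum_ia_ia_i^\top=I$,

$$
\sum_i\tau_i^2\le k\sum_j\|x_{j+1}-x_j\|^2\le k^2.
$$

This proves the second bound. ∎

### A.5 Proof of Theorem 4.3

It suffices to reach distance $2\varepsilon$. Set

$$
G_*=\mu\varepsilon^p/p,\qquad K_0=(R^p/\varepsilon^{p-2})^{1/3}\ge1.
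$$

We must prove the bound $\tilde O(\min\{R^2,K_0\})$. About $x_0$, we use only that a subgradient $g_0$ with $\|g_0\|\le\mu R^{p-1}$ is known.

Since $\|a_i\|\le1$, we have

$$
\nabla^2f(x')\preceq2\nabla^2f(x)+2\|r(x)-r(x')\|^2I. \tag{16}
$$

All anchors below satisfy $\|r(x)-r(x_0)\|^2=\tilde O(\Delta)$, and a correction adds at most $\bar H$ to $P$. With (16) and the bounds on the number of corrections, this gives $\ln(2+\|P\|/(\lambda\eta))=\tilde O(1)$. So each call of Solve and each correction costs $\tilde O(1)$ oracle calls, and we only need to count these events.

**The bound $\tilde O(R^2)$.** Let $\lambda=G_*/(4R)$ and $\eta=1$. Iterate $x_{k+1}=\mathrm{Solve}(x_k,x_k,x_k)$. By (6) and Lemma 4.1, this never fails.

Let $G_k=f_\psi(x_k)-f_\psi^\star$. If $G_k\le\Delta$, then $\|x_k-x^\star\|\le2R$ by (3). Comparing with the feasible point $x_k+(x^\star-x_k)/(2R)$ gives

$$
G_{k+1}\le\big(1-\tfrac1{2R}\big)G_k+\lambda.
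$$

So $G_k\le\Delta$ for all $k$, and $G_k\le G_*$ after $k=\tilde O(R)$ steps. We use the iterates as anchors. They satisfy $\|r(x_k)-r(x_0)\|^2\le4\Delta$, by comparison with $r(x^\star)$ in (6). Lemma 4.2 allows at most $2k^2=\tilde O(R^2)$ corrections.

**The bound $\tilde O(K_0)$.** We may now assume $K_0\le R^2$. Run Algorithm 2 with

$$
\lambda=\Delta/K_0,\qquad\alpha=4(J+3)/T,\qquad N_e=\lceil\log_2(2\Delta/G_*)\rceil,
$$

where $J$ is the least positive integer for which $\alpha\le1/(2\sqrt pK_0)$. Thus $T=\tilde O(K_0)$. Let

$$
\eta=\min\Big\{\frac18,\ \varepsilon,\ \frac R{N_eT},\ \frac{G_*}{6\lambda TR}\Big\}.
$$

*Step 1: the envelope.* Put $e(y)=y-x(y)$ and $\varrho(y)=r(x(y))$. The function $\Phi$ is convex and $\lambda$-smooth, with minimum $f_\psi^\star$ at $x^\star$. Its gradient is $\lambda e(y)\in\partial f_\psi(x(y))$. For $x=x(y)$ and $x'=x(y')$, expanding the definition gives

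$$
D_\Phi(y,y')=f_\psi(x)-f_\psi(x')-\lambda\langle e(y'),x-x'\rangle+\tfrac\lambda2\|e(y)-e(y')\|^2.
$$

By convexity of $\psi$ and (6),

$$
D_\Phi(y,y')\ge\|\varrho(y)-\varrho(y')\|^2+\tfrac\lambda2\|e(y)-e(y')\|^2. \tag{17}
$$

*Step 2: the procedure Move.* The initial state is valid, since $x(x_0+g_0/\lambda)=x_0$. In an accepted trial the ball constraint is inactive, so $\zeta_k$ is a subgradient of $\phi+\psi$. The new state is therefore valid. It also gives the value of $\Phi$ up to an overestimate of at most $\lambda\eta^2/2$.

We claim that a trial from $y$ to $y'$ is accepted whenever $D_\Phi(y,y')\le\lambda/32$. In this case (17) gives

$$
\|c-x(y')\|\le\eta+\|e(y)-e(y')\|\le3/8.
$$

By (16) and (17), $H(x(y'))\simeq_2H(x(y))$. By (6), $H(x)\simeq_{2e^{3/2}}H(\bar x)$ throughout the ball. Lemma 4.1 then shows that Solve returns a point within $1/2$ of $c$, which proves the claim. In particular, every trial of length at most $1/4$ is accepted.

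Let $y^\tau=y+\tau(y'-y)$ and $\vartheta(\tau)=\Phi(y^\tau)$. For $0\le\tau_1<\tau_2\le1$,

$$
D_\Phi(y^{\tau_1},y^{\tau_2})=\int_{\tau_1}^{\tau_2}(\tau-\tau_1)\vartheta''(\tau)\,d\tau\le\int_{\tau_1}^{\tau_2}\tau\,\vartheta''(\tau)\,d\tau.
$$

Hence, for any family of non-overlapping subintervals of $[0,1]$,

$$
\sum D_\Phi(y^{\tau_1},y^{\tau_2})\le D_\Phi(y,y'). \tag{18}
$$

*Step 3: one epoch halves the residual.* We have $\|g_0\|/\lambda\le K_0/R\le R$. So the initial $y$ is within $2R$ of $x^\star$, and $\Phi(y)-f_\psi^\star\le2\Delta$.

Each $y_t$ is a convex combination of earlier iterates, of $z_{t-1}$, and of $y_{t-1}-\tilde e_{t-1}/2$. The map $y\mapsto y-e(y)/2$ does not increase the distance to $x^\star$, and $\|z_{t-1}-x^\star\|\le2R$. Thus, in all epochs,

$$
\|e_t\|\le\|y_t-x^\star\|\le2R+N_eT\eta\le3R,\qquad\text{where }e_t:=e(y_t).
$$

Suppose that an epoch starts with $\Phi(y_0)-f_\psi^\star\le G$, where $G_*\le G\le2\Delta$. Then $\|e_0\|^2\le2G/\lambda$, and (3) gives $\|x(y_0)-x^\star\|^2\le\varepsilon^2G/G_*$. Since $\lambda\varepsilon^2/G_*=pK_0^2$, we obtain

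$$
\lambda\alpha^2\|z_0-x^\star\|^2\le\alpha^2(2pK_0^2+4)G\le G. \tag{19}
$$

Let $E_t=\sum_j2^{-j}D_\Phi(c_j(t),y_t)$ and $E=\sum_tE_t$. The definition of $y_t$ gives

$$
\sum_j2^{-j}\big[\Phi(c_j(t))-\Phi(y_t)\big]=E_t+\lambda\alpha\langle e_t,y_t-z_{t-1}\rangle+\tfrac\lambda2\langle e_t,\tilde e_{t-1}\rangle. \tag{20}
$$

Convexity, the update of $z_t$, and (17) give, respectively,

$$
\begin{aligned}
\lambda\langle e_t,y_t-x^\star\rangle&\ge\Phi(y_t)-f_\psi^\star,\\
\alpha\langle\tilde e_t,x^\star-z_{t-1}\rangle&\ge\alpha^2\big(\|z_t-x^\star\|^2-\|z_{t-1}-x^\star\|^2\big)-\tfrac14\|\tilde e_t\|^2,\\
\tfrac12E_t&\ge\tfrac\lambda4\|e_t\|^2-\tfrac\lambda2\langle e_t,e_{t-1}\rangle.
\end{aligned}
$$

Exchanging $\tilde e$ and $e$ costs at most $6\lambda R\eta$ in total. So the right side of (20) is at least

$$
\tfrac12E_t+\alpha(\Phi(y_t)-f_\psi^\star)+\lambda\alpha^2\big(\|z_t-x^\star\|^2-\|z_{t-1}-x^\star\|^2\big)-6\lambda R\eta.
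$$

Now sum over $t$. For each $j$, Jensen's inequality makes the left side of (20) telescope over the blocks, to at most $G$. Using (19) and the choice of $\eta$, we get

$$
\tfrac12E+\alpha\sum_{t=1}^T(\Phi(y_t)-f_\psi^\star)\le(J+3)G. \tag{21}
$$

Thus some iterate has residual at most $G/4$, and the selected one has residual at most $G/4+\lambda\eta^2/2\le G/2$. After $N_e$ epochs the residual is at most $G_*$. By (3), $\|\bar x-x^\star\|\le\varepsilon+\eta\le2\varepsilon$.

*Step 4: the number of trials.* By (21), $E\le4(J+3)\Delta$. The segments $[y_{t-1},y_t]$ have length at most $6R$, so Move has recursion depth at most $J'=\lceil\log_2(24R)\rceil$. By Step 2 and (18), an epoch has at most $32E/\lambda$ rejected trials at each depth. It therefore calls Solve at most $T+64J'E/\lambda=\tilde O(K_0)$ times.

*Step 5: the number of corrections.* We use the dyadic argument of Rademacher and Menshov. Let $y(\tau)$ be the piecewise linear interpolation of $y_0,\dots,y_T$. As anchors, take $x_0$ followed by the points $x(y(\tau))$ for $\tau\in2^{-J'}\mathbb Z\cap[0,T]$. For such $\tau>0$, define

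$$
\varrho_j(\tau)=\begin{cases}\varrho\big(y(2^j\lceil2^{-j}\tau\rceil)\big),&-J'\le j\le0,\\ \varrho\big(c_j(\lceil\tau\rceil)\big),&1\le j\le J.\end{cases}
$$

Then

$$
\varrho(y(\tau))=\varrho(y_0)+\sum_{j=-J'}^{J-1}\big(\varrho_j(\tau)-\varrho_{j+1}(\tau)\big).
$$

The $j$-th difference is constant on the left-open dyadic intervals of length $2^j$. Let $Q_j$ be the sum of its squared norms, with one term for each interval.

For $j<0$, inequalities (17) and (18) give $Q_j\le\sum_tD_\Phi(y_{t-1},y_t)\le E$. For $j\ge0$, compare both terms of the difference with $\varrho(y_t)$, and average over $t$ in the block. By (17),

$$
Q_j\le2^{1-j}\sum_t\big[D_\Phi(c_j(t),y_t)+D_\Phi(c_{j+1}(t),y_t)\big]\le4E.
$$

For a piecewise constant sequence, $V^2$ is at most four times the sum of its squared values, with one term for each piece. The first anchor adds one jump, and comparison with $r(x^\star)$ gives $\|r(x_0)-\varrho(y_0)\|^2\le6\Delta$. Apply the triangle inequality for $V$ and the Cauchy–Schwarz inequality in each coordinate, and sum over the coordinates:

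$$
W\le(J+J'+1)\Big(6\Delta+4\sum_jQ_j\Big)=\tilde O(\Delta).
$$

By Lemma 4.2, an epoch has $\tilde O(\Delta/\lambda)=\tilde O(K_0)$ corrections. There are $\tilde O(1)$ epochs, which completes the proof. ∎

### A.6 Proof of Theorem 4.4

For $p=2$, Algorithm 2 also provides the subgradient $\zeta+\lambda(y-\bar x)\in\partial f_\psi(\bar x)$, where $\zeta$ comes from the trial that produced $\bar x$. Its norm is at most

$$
2\lambda\eta+\sqrt{2\lambda G_*}\le3K_0^2\mu\varepsilon.
$$

So the method reduces the subgradient norm by any prescribed factor, and that factor enters the complexity only through logarithms.

For general $p$, we proceed in stages. Suppose that we know $x_s$ and $g_s\in\partial f_\psi(x_s)$ with $\|g_s\|\le\theta_s\mu R^{p-1}$, where $\theta_0=1$. Then $\|x_s-x^\star\|\le R_s:=R\,\theta_s^{1/(p-1)}$. Let $\nu=\theta_s\mu R^{p-2}/4$, and add $\frac\nu2\|x-x_s\|^2$ to $\psi$. The new problem has degree $2$, constant $\nu$ and radius $4R$ at $x_s$.

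We evaluate $\nabla^2f(x_s)$ and run Algorithm 2. This finds a point $x_{s+1}$ at which the new objective has a known subgradient of norm at most $\nu R_s/2$.

The exact minimizer of the new problem is a proximal point of $x_s$, so it is within $R_s$ of $x_s$. By strong convexity, $x_{s+1}$ is within $R_s/2$ of that minimizer. Removing the quadratic term gives $g_{s+1}\in\partial f_\psi(x_{s+1})$ with $\|g_{s+1}\|\le2\nu R_s$. We can therefore take

$$
\theta_{s+1}=\tfrac12\theta_s^{p/(p-1)}.
$$

After $O(\ln\ln(4R/\varepsilon))$ stages, $R_s\le\varepsilon$. In every executed stage, $\theta_s\ge(\varepsilon/R)^{p-1}$. Also $f_\psi(x_s)-f_\psi^\star\le\Delta$, so (6) and (16) give $\|\nabla^2f(x_s)\|\le2\|\nabla^2f(x_0)\|+8\Delta$. Hence each stage costs one Hessian and $\tilde O(\kappa^{2/3})$ values and gradients. ∎
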